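# Floquet spectrum and stability of the splay state in large networks coupled by finite-width pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the splay state of $N$ identical, globally coupled, suprathreshold neurons. The pulses have a fixed shape, generated by a stable linear filter of relative degree $L\ge1$, and the coupling need not be weak. Suppose that the velocity field is $C^{r+3}$ and that its derivatives of order less than $r$ agree at reset and threshold. For large $N$ we locate all Floquet multipliers and prove an explicit asymptotic formula for the growth rates, uniform in the wavenumber above a fixed cutoff. At short wavelengths its main term is proportional to $N^{-p}$, where $p$ is the least even integer with $p\ge L+r$. For analytic periodic fields these rates are exponentially small. Under explicit nondegeneracy conditions, large networks with continuous pulses are stable exactly when the mean-field spectrum is stable. This fails for discontinuous pulses: we give a mean-field stable example in which about two thirds of the multipliers are unstable for every large $N$.

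## 1 Introduction

The stability of asynchronous activity in neural networks is usually decided in the limit of infinitely many neurons. The simplest test of this practice is the *splay state*, in which $N$ identical neurons fire in turn at equal intervals. For pulses of finite width, most of its Floquet exponents approach the imaginary axis as $N\to\infty$. Small finite-size corrections can therefore decide whether the state is stable.

Abbott and van Vreeswijk [1] derived the mean-field eigenvalue equation and analysed it at weak coupling. Finite networks of leaky integrate-and-fire (LIF) neurons admit exact calculations [2–5]. Their spectrum has a long-wavelength component, which mean-field theory describes, and a short-wavelength component, which depends on $N$ [4].

Olmi, Politi and Torcini [6] computed the short-wavelength component for a general velocity field $F$ and $\alpha$-pulses. Using a perturbative expansion, they found that it scales as $N^{-2}$, is proportional to $F(1)-F(0)$, and has a universal shape. Their expansion comes without a remainder estimate and breaks down at long wavelengths, and its main term vanishes when $F(1)=F(0)$. They left open smoother fields, other pulses, and long wavelengths at finite coupling.

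The closest later work that we know is [7]. It treats general pulses in the weakly coupled infinite network, and studies finite networks beyond the setting of [6] numerically. For $\alpha$-pulses, the simulations in [5,7] indicate an $N^{-4}$ law for continuous fields and exponentially small exponents for analytic ones. Purely sinusoidal fields are exceptional, since they have constants of motion [8].

Here we treat suprathreshold neurons and fixed pulses generated by any stable finite-dimensional filter, at every coupling for which the mean-field splay state exists. We prove the following.

- An explicit formula holds for every order of the pulse and every order of matching of a sufficiently smooth $F$ at its endpoints (Theorem 1). Its error bound is uniform in the wavenumber, and the finitely many exponents it omits converge to mean-field eigenvalues.
- For analytic periodic $F$, the growth rates are exponentially small in the wavenumber, uniformly in $N$ (Theorem 2).
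- Outside explicit degenerate cases, there is a necessary and sufficient condition for the stability of large networks (Theorem 3). For continuous pulses it is mean-field stability. Discontinuous pulses can require a second condition (Proposition 4).

We start from an exact characteristic equation, in the spirit of the LIF calculations [2,3,5]. High-order averaging reduces it to a comparison of one local quantity at reset and at threshold. The resulting sums over aliased harmonics resemble those known for weakly coupled phase oscillators [9]. In the analytic case we use Cauchy estimates and optimal truncation, an idea familiar from Neishtadt's averaging theorem [10].

Section 2 gives the model and the results. Section 3 derives the characteristic equation, Section 4 constructs the splay state, and Section 5 proves the theorems. Section 6 lists open questions. Appendix A computes a term needed for discontinuous pulses, and Appendix B treats two applications.

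## 2 Model and main results

The membrane potentials and the field obey
$$
\dot u_i=F(u_i)+gE,\qquad E=\mathbf c\cdot\mathbf x,\qquad \dot{\mathbf x}=B\mathbf x+\frac{\mathbf b}{N}\sum_j\delta(t-t_j). \tag{1}
$$
A neuron that reaches $u=1$ spikes and is reset to $u=0$. The $t_j$ are the spike times of the whole network. Throughout, $F\in C^3[0,1]$ is positive and $g<1$. The real $n\times n$ matrix $B$ has its spectrum in the open left half-plane, and the pulse $h(t)=\mathbf c\cdot e^{tB}\mathbf b$ has unit area. None of these data depends on $N$.

The Laplace transform of the pulse defines $L\ge1$, $K\ne0$ and $a\in\mathbb R$ through
$$
\hat h(s)=\mathbf c\cdot(s-B)^{-1}\mathbf b=Ks^{-L}\big(1-a/s+O(s^{-2})\big),\qquad s\to\infty. \tag{2}
$$
The pulse is continuous at its onset exactly when $L\ge2$. The exponential pulse $\alpha e^{-\alpha t}$ has $(L,K,a)=(1,\alpha,\alpha)$. The $\alpha$-pulse $\alpha^2te^{-\alpha t}$ has $(L,K,a)=(2,\alpha^2,2\alpha)$.

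The mean-field period $T>0$ is defined by
$$
\int_0^1\frac{du}{TF(u)+g}=1,\qquad V:=F+g/T>0 .
$$
The integral decreases with $T$, and there is a solution, necessarily unique, exactly when $g<1$. Let $\dot U=V(U)$, $U(0)=0$, and put $z(t)=1/V(U(t))$. The eigenvalue equation of [1,7] is $\chi(\lambda)=0$, where $\chi$ is the entire function
$$
\chi(\lambda)=\det(\lambda-B)\left(e^{\lambda T}-1-\frac gT\,\lambda\hat h(\lambda)\int_0^Tz(t)e^{\lambda t}dt\right). \tag{3}
$$
We call the network *mean-field stable* if every nonzero root of $\chi$ has negative real part.

Section 4 shows that, for large $N$, there are splay states with periods $T_N\to T$. Fix any such sequence, and put
$$
\tau=T_N/N,\qquad \phi_k=2\pi k/N,\qquad \omega_k=2\pi k/T_N .
$$
The Floquet multipliers $\mu=e^{\lambda\tau}$ are the $N+n-1$ eigenvalues of the linearized spike-to-spike map, and the $\lambda$ are the exponents. The state is *stable* if all $|\mu|<1$, and *unstable* if some $|\mu|>1$.

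Write $[\![f]\!]=f(1)-f(0)$. Our smoothness hypothesis, for an integer $r\ge0$, is
$$
F\in C^{r+3}[0,1],\qquad [\![F^{(j)}]\!]=0\quad\text{for }0\le j<r. \tag{H}
$$
It always holds with $r=0$. Define
$$
z_q=\Big(V\frac d{du}\Big)^q\frac1V,\qquad J_q=[\![z_q]\!],\qquad \bar z=\frac12\Big(\frac1{V(0)}+\frac1{V(1)}\Big),\qquad \gamma=\frac{gK}T. \tag{4}
$$
Let $p$ be the least even integer with $p\ge L+r$, and set
$$
b_p=\sum_{m\ne0}(2\pi m)^{-p},\qquad \Phi_p(\phi)=\sum_{m\in\mathbb Z}(\phi+2\pi m)^{-p}-b_p .
$$
Finally, let $\kappa=(-1)^{r+p/2}gKT^{p-2}$, let $\nu=\gamma\bar z$ if $L=1$ and $\nu=0$ otherwise, and put
$$
(\Gamma,\Lambda)=
\begin{cases}
(\kappa J_r,\ 0), & L+r\text{ even},\\[2pt]
\big(\kappa((\nu-a)J_r-J_{r+1}),\ -2\kappa\nu b_pJ_r\big), & L+r\text{ odd}.
\end{cases} \tag{5}
$$

**Theorem 1.** *Assume (H). For every sufficiently large integer $k_0$, and all $N$ large enough in terms of $k_0$, the spectrum consists of two parts.*

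*(a) There are simple multipliers $\mu_k=e^{\lambda_k\tau}$, $k_0<k<N-k_0$, with $\mu_{N-k}=\bar\mu_k$. For $k_0<k\le N/2$ we have $\lambda_k=i\omega_k+O(k^{-L-r})$ and*
$$
\operatorname{Re}\lambda_k=\frac{\Gamma\,\Phi_p(\phi_k)+\Lambda}{N^p}+O(k^{-L-r-2}). \tag{6}
$$
*The implied constants are independent of $k$, $k_0$ and $N$.*

*(b) The other $2k_0+n$ exponents converge, with multiplicities, to the nonzero roots of $\chi$ in the square $Q=\{|\operatorname{Re}\lambda|,|\operatorname{Im}\lambda|<(2k_0+1)\pi/T\}$.*

The quantity $N^{-p}\Phi_p(\phi_k)$ is of order $k^{-p}$, and $p\le L+r+1$. Thus (6) covers the whole crossover from long to short wavelengths. Unless $L=1$ and $r$ is even, $\Lambda$ vanishes and the shape of the main term depends only on $p$.

Note that $J_0=-[\![F]\!]/(V(0)V(1))$, and that under (H) with $r\ge1$ we have $J_r=-V(0)^{r-2}[\![F^{(r)}]\!]$. Hence $\Gamma\ne0$ whenever $L+r$ is even and $g[\![F^{(r)}]\!]\ne0$.

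For $\alpha$-pulses and $r=0$ we recover the formula of [6], now with a uniform remainder:
$$
\operatorname{Re}\lambda_k=\frac{g\alpha^2}{12N^2}\,\frac{F(1)-F(0)}{V(0)V(1)}\left(\frac6{1-\cos\phi_k}-1\right)+O(k^{-4}).
$$
For $\alpha$-pulses and $F\in C^4$ with $F(0)=F(1)$, we obtain the $N^{-4}$ law with its amplitude and shape:
$$
\operatorname{Re}\lambda_k=-\frac{g\alpha^2T^2}{N^4}\,\Big[\!\!\Big[F''+\frac{F'(2\alpha-F')}{V}\Big]\!\!\Big]\left(\frac{2+\cos\phi_k}{12(1-\cos\phi_k)^2}-\frac1{720}\right)+O(k^{-5}).
$$

If $F$ is $C^\infty$ and periodic, (H) holds for every $r$, so the growth rates decay faster than any power of $k$. Analyticity gives more.

**Theorem 2.** *If $F$ extends to a real-analytic function of period $1$, there are $C,c>0$, independent of $N$, such that $|\lambda_k-i\omega_k|\le Ce^{-ck}$ for $k_0<k\le N/2$.*

Since Theorem 1 accounts for every multiplier, it yields a stability criterion. Put $\Gamma_\pi=\Gamma\Phi_p(\pi)+\Lambda$.

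**Theorem 3.** *Assume (H), $\Gamma\neq0$ and $\Gamma_\pi\ne0$, and suppose that $\chi$ has no nonzero imaginary root. If the network is mean-field stable and $\Gamma_\pi<0$, the splay state is stable for all large $N$. Otherwise it is unstable for all large $N$.*

*If $L\ge2$ or $r$ is odd, both conditions on $\Gamma_\pi$ can be omitted, so that stability for large $N$ is equivalent to mean-field stability.*

**Proposition 4.** *(a) Take $\alpha$-pulses, and suppose that $gF'\le0$ and $gF'\not\equiv0$. There is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, the splay state is stable for all large $N$.*

*(b) Take $F(u)=e^{-u}$, $h(t)=2e^{-2t}$ and $g=\log\frac{1+e}2$. The network is mean-field stable, but the splay state is unstable for all large $N$. With $\theta=\frac{e-1}{e+1}$, the fraction of unstable multipliers tends to*
$$
\frac2\pi\arctan\sqrt{\frac4{3\theta}}\approx0.66 .
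$$

Part (a) does not require weak coupling, and it includes inhibitory networks with increasing $F$. The assertion in the preprint of [6] that inhibition always makes the splay state unstable therefore does not extend to such fields.

## 3 Event-driven map

As in [4–6], we record the state just after each spike. It consists of the ordered potentials $0=u_0<u_1<\dots<u_{N-1}$ and the vector $\mathbf x$. A splay state is a fixed point of the resulting map.

For $\mu=e^{\lambda\tau}$ outside the spectrum of $e^{\tau B}$, define
$$
E_\lambda(t)=\frac1N\,\mathbf c\cdot e^{tB}(1-\mu^{-1}e^{\tau B})^{-1}\mathbf b\quad(0<t<\tau),\qquad E_\lambda(t+\tau)=\mu E_\lambda(t). \tag{7}
$$
The field of the splay state is $E_0$. Put
$$
W=F+\frac g{T_N},\qquad \varepsilon=gE_0-\frac g{T_N},\qquad w=gE_\lambda,\qquad \beta=(\varepsilon-w)(0).
$$
The function $w$ jumps by $\mu^jgh(0)/N$ at $t=j\tau$, where $h(0)=\mathbf c\cdot\mathbf b$. In particular $\varepsilon-w$ is continuous at $0$, so $\beta$ is well defined.

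A neuron reset at time $0$ follows $\dot u=W(u)+\varepsilon(t)$, with $u(0)=0$ and $u(T_N)=1$. Let $Z$ be any positive solution of
$$
\dot Z=-F'(u(t))Z .
$$

**Lemma 5.** *Suppose that $\dot u$ has a positive lower bound. The Jacobian $\mathcal J$ of the map at the splay state satisfies*
$$
(\mu-1)\det(\mu-\mathcal J)=C_N\det(\mu-e^{\tau B})\,D(\lambda),
$$
*where $C_N\ne0$ does not depend on $\lambda$, and*
$$
D(\lambda)=\mu^NZ(T_N)\big(W(1)+\beta\big)-Z(0)\big(W(0)+\beta\big)-\int_0^{T_N}ZF'(u)\,w\,dt. \tag{8}
$$

*Proof.* The threshold is crossed transversally, so the map is $C^1$ near its fixed point. Append the spike time to the state. By time-translation invariance, this multiplies the characteristic polynomial by $\mu-1$.

Let $\delta$ be the perturbation of the spike time. Use the tangent coordinates
$$
\xi_j=\delta u_j-\dot u(j\tau^+)\,\delta,\qquad \mathbf y=\delta\mathbf x-B\mathbf x\,\delta ,
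$$
which are the perturbations referred to the unperturbed spike time. Here $\xi_0=-\dot u(0^+)\delta$ is not an independent coordinate. Write $Z_j=Z(j\tau)$ and
$$
X_j=Z_j\xi_j+g\int_0^\tau Z(j\tau+s)\,\mathbf c\cdot e^{sB}\mathbf y\,ds .
$$
Integrating the variational equation up to the next spike gives the new, primed, coordinates:
$$
\begin{aligned}
\mathbf y'+B\mathbf b\,\delta'/N&=e^{\tau B}\mathbf y,\\
Z_{j+1}\big(\xi'_{j+1}+gh(0)\delta'/N\big)&=X_j\qquad(0\le j\le N-2),\\
-Z_N\dot u(T_N^-)\,\delta'&=X_{N-1}.
\end{aligned}
$$
The left sides form an invertible triangular system. After setting $(\xi',\mathbf y',\delta')=\mu(\xi,\mathbf y,\delta)$, the determinant of these equations is therefore a nonzero constant times $(\mu-1)\det(\mu-\mathcal J)$.

We compute it by a Schur complement. Without the last equation, the system in $(\xi_1,\dots,\xi_{N-1},\mathbf y)$ has determinant proportional to $\mu^{N-1}\det(\mu-e^{\tau B})$. Solve it with $\delta=1$. By (7), $g\,\mathbf c\cdot e^{sB}\mathbf y=-\dot w(s)$ on $(0,\tau)$.

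Multiply the equation containing $X_j$ by $\mu^j$ and sum over $j$. The $\xi_j$ telescope, and $\mu^{N-1}$ times the residual of the last equation equals
$$
\mu^NZ(T_N)\dot u(T_N^-)-Z(0)\dot u(0^+)-\int_{(0,T_N)}Z\,dw .
$$
The Stieltjes integral includes the interior jumps of $w$. Integration by parts gives (8). ∎

## 4 Splay state solution

### 4.1 The field and the period

Let $s_m=\lambda+2\pi im/\tau$ and $s_m^0=2\pi im/\tau$. Direct integration of (7) gives $\tau^{-1}\int_0^\tau E_\lambda e^{-s_mt}dt=\hat h(s_m)/T_N$. Hence, in $L^2(0,\tau)$,
$$
w=\frac g{T_N}\sum_m\hat h(s_m)e^{s_mt},\qquad \varepsilon=\frac g{T_N}\sum_{m\ne0}\hat h(s^0_m)e^{s^0_mt}. \tag{9}
$$
For $j\geq1$ and $\mu\neq1$, introduce
$$
S_j(t)=\sum_ms_m^{-j}e^{s_mt},\qquad S^0_j(t)=\sum_{m\ne0}(s^0_m)^{-j}e^{s^0_mt}.
$$
These series converge absolutely for $j\ge2$. For $j=1$, a comparison of Fourier coefficients gives
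$$
S_1=\frac{\tau\mu}{\mu-1},\qquad S_1^0=\frac\tau2-t\qquad(0<t<\tau). \tag{10}
$$
From (2) and (9), uniformly in $t$,
$$
\varepsilon=\frac{gK}{T_N}\big(S_L^0-aS^0_{L+1}\big)+O(N^{-L-2})=O(N^{-L}). \tag{11}
$$

These formulas hold for any trial period $\tilde T$ near $T$. Let $\Theta_N(\tilde T)$ be the time from reset to threshold in the corresponding field. For large $N$ the velocity is positive and $\Theta_N$ is continuous. Dividing the equation of motion by $F+g/\tilde T$ gives
$$
\Theta(\tilde T):=\int_0^1\frac{du}{F+g/\tilde T}=\Theta_N(\tilde T)+\int_0^{\Theta_N}\frac{\varepsilon\,dt}{F(u)+g/\tilde T}.
$$
Since $\varepsilon$ has zero mean, its primitive is $O(N^{-L-1})$. Integration by parts gives $\Theta_N=\Theta+O(N^{-L-1})$.

Now $\Theta(T)=T$, and
$$
G:=\Theta'(T)=\frac1T\int_0^T\frac{gz(t)}T\,dt<1, \tag{12}
$$
because $gz/T=1-F(U)/V(U)<1$. The intermediate value theorem gives solutions of $\Theta_N(T_N)=T_N$ with $T_N\to T$. These are splay states. Every such sequence satisfies
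$$
T_N=T+O(N^{-L-1}), \tag{13}
$$
and Lemma 5 applies to it for large $N$.

### 4.2 The response along the orbit

We next express $Z$ through derivatives of $F$ at the current potential. Let $v(u,t)=W(u)+\varepsilon(t)$. For a $\tau$-periodic function $f$, let $\langle f\rangle$ be its time average, and let $I_0f$ be the zero-mean primitive of $f-\langle f\rangle$. The operator $I_0$ has norm $O(1/N)$ on bounded functions.

Set $M=r+2$ and $\rho=\sum_{q=0}^M\rho_q$, where
$$
\rho_0=\frac1W,\qquad \rho_{q+1}=-I_0\partial_u(v\rho_q)+\frac1W\big\langle\varepsilon\,I_0\partial_u(v\rho_q)\big\rangle . \tag{14}
$$
We have $\langle v\rho_0\rangle=1$ and $\langle v\rho_{q+1}\rangle=0$, so each $\partial_u(v\rho_q)$ has zero mean. Thus $\rho_{q+1}$ is the unique periodic solution of
$$
\partial_t\rho_{q+1}=-\partial_u(v\rho_q),\qquad\langle v\rho_{q+1}\rangle=0. \tag{15}
$$
Since $\langle\varepsilon I_0\varepsilon\rangle=0$, the first correction is $\rho_1=W'W^{-2}I_0\varepsilon$. Each further step uses one more derivative of $F$ and gains a factor $1/N$. Hence $\rho_q$ and $\partial_u\rho_q$ are $O(N^{-L-q})$ for $1\le q\le M$, and
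$$
\partial_t\rho+v\,\partial_u\rho+F'\rho=\partial_u(v\rho_M)=O(N^{-L-M}).
$$
Normalize $Z(0)=\rho(0,0)$. Gronwall's inequality then gives
$$
Z(t)=\rho(u(t),t)+O(N^{-L-M}),\qquad0\le t\le T_N. \tag{16}
$$

## 5 Linear stability analysis

### 5.1 Reduction to the endpoints

Let $k_0<k\le N/2$, with $k_0$ large, and let $\lambda$ range over the disc
$$
\lambda=i\omega_k+\zeta/T_N,\qquad|\zeta|\le1. \tag{17}
$$
All estimates below are uniform in $k$, $N$ and $\zeta$. On this disc,
$$
\mu^N=e^\zeta,\qquad|\mu-1|\ge ck/N,\qquad|s_m|\ge c\,(k+|m|N).
$$
The last bound shows that $D$ is holomorphic there. These bounds and (10) give $S_j=O(k^{-j})$. By (2) and (9),
$$
w=\frac{gK}{T_N}\big(S_L-aS_{L+1}\big)+O(k^{-L-2})=O(k^{-L})\qquad\text{on }[0,T_N]. \tag{18}
$$

A function with $f(t+\tau)=\mu f(t)$ has a unique primitive with the same property,
$$
If(t)=\frac1{\mu-1}\int_t^{t+\tau}f(s)\,ds .
$$
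The operator $I$ has norm $O(1/k)$. Also $IS_j=S_{j+1}$ and $I_0S^0_j=S^0_{j+1}$. Define $Y=\sum_{q=1}^MY_q$ by
$$
Y_0=0,\qquad Y_{q+1}=I\big(W'\rho_qw-v\,\partial_uY_q\big). \tag{19}
$$

Induction in (14) and (19) shows that, for $q\ge1$, both $\rho_q$ and $Y_q$ are finite linear combinations of terms
$$
W^m\,W^{(j_1)}\cdots W^{(j_s)}\,f(t),\qquad m\in\mathbb Z,\quad j_i\ge1,\quad\textstyle\sum_i j_i=q. \tag{20}
$$
Here $f$ is built from $\ell\ge1$ factors $\varepsilon$ or $w$ by products, time averages, and exactly $q$ applications of $I_0$ or $I$. The number of terms and their coefficients depend only on $q$. We call $\ell$ the *degree* and $q$ the *weight* of the term. Two facts follow.

- A term of degree $\ell$ and weight $q\le M$ is $O(k^{-\ell L-q})$, and so is its $u$-derivative.
- By (H), a term of weight $q<r$ has the same value at $u=0$ and $u=1$.

Summing the time derivatives of (19) gives
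$$
\partial_tY+v\,\partial_uY=F'\rho w-F'\rho_Mw+v\,\partial_uY_M=F'\rho w+O(k^{-L-M}).
$$
Integrate this along the orbit and use (16). The integral in (8) becomes $\mu^NY(1,0)-Y(0,0)+O(k^{-L-M})$. Therefore
$$
D(\lambda)=e^\zeta A(1)-A(0)+O(k^{-L-r-2}), \tag{21}
$$
where
$$
A(u)=\rho(u,0)\big(W(u)+\beta\big)-Y(u,0)=1+\frac\beta{W(u)}+O(k^{-L-1}). \tag{22}
$$

### 5.2 Counting the multipliers

By (21) and (22), $D=e^\zeta-1+O(k^{-L})$. Rouché's theorem gives exactly one root $\lambda_k$, which is simple, in each disc (17). Complex conjugation of the multipliers covers $N/2<k<N-k_0$. This accounts for $N-2k_0-1$ multipliers.

To find the others, consider
$$
\chi_N(\lambda)=\tau^{-n}\det(e^{\lambda\tau}-e^{\tau B})\,D(\lambda),
$$
which is entire by Lemma 5. For $\lambda$ in a compact set disjoint from the spectrum of $B$, (7) gives $E_\lambda(t)=\hat h(\lambda)e^{\lambda t}/T+O(1/N)$. Moreover $u\to U$ and $Z\to z$ uniformly. Insert these limits in (8) and integrate by parts, using $\dot z=-F'(U)z$. The result is $\chi_N\to\chi$. By the maximum principle, the convergence is locally uniform on all of $\mathbb C$.

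On $\partial Q$ we have $|e^{\lambda T}-1|\ge\frac12\max(1,|e^{\lambda T}|)$. Integration by parts also gives
$$
\Big|\lambda\int_0^Tze^{\lambda t}dt\Big|\le C\max(1,|e^{\lambda T}|).
$$
Since $\hat h\to0$ at infinity, Rouché's theorem applies for large $k_0$. Thus $\chi$ has no roots on $\partial Q$, and has as many roots in $Q$ as $\det(\lambda-B)(e^{\lambda T}-1)$, namely $n+2k_0+1$. The root $0$ is simple, because $\chi'(0)=\det(-B)\,T(1-G)\ne0$.

By Hurwitz's theorem, $\chi_N$ has $n+2k_0+1$ roots in $Q$ for large $N$, and they converge to those of $\chi$. One of them is $\lambda=0$, which comes from the factor $\mu-1$ in Lemma 5.

For large $N$, the square and the discs with $k_0<k<N-k_0$ are disjoint, and $\lambda\mapsto e^{\lambda\tau}$ is injective on their union. We have therefore found
$$
(N-2k_0-1)+(n+2k_0)=N+n-1
$$
multipliers, which is all of them. This proves the decomposition in Theorem 1, and part (b).

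### 5.3 The leading terms

In this subsection and in Appendix A, the quantities (4) are computed with $W,T_N$ in place of $V,T$. Put
$$
\sigma_j=S_j(0),\qquad\sigma_j^0=S_j^0(0),\qquad\Sigma_j=\sigma_j-\sigma_j^0 .
$$
For $j=1$ we use the mean of the one-sided limits, so that $\sigma_1=\frac\tau2\coth\frac{\lambda\tau}2$ and $\sigma^0_1=0$.

Let $A_{\ell,q}$ be the part of $A$ of degree $\ell$ and weight $q$, where $\beta$ counts as degree one. The two facts following (20) give $[\![A]\!]=O(k^{-L-r})$ and
$$
[\![A]\!]=[\![A_{1,r}]\!]+[\![A_{1,r+1}]\!]+[\![A_{2,r}]\!]+O(k^{-L-r-2}). \tag{23}
$$
For $L\ge2$ the third term belongs to the remainder.

Write $\varepsilon_q=I_0^q\varepsilon$ and $w_q=I^qw$. By induction on $q\ge1$, the degree-one parts of $\rho_q$ and $Y_q$ are $(-1)^qz_q\varepsilon_q/W$ and $(-1)^qz_qw_q$. Using (11) and (18), we obtain for $0\le q\le M$
$$
A_{1,q}=(-1)^qz_q\,(\varepsilon_q-w_q)(0)=(-1)^{q+1}\gamma z_q\big(\Sigma_{L+q}-a\Sigma_{L+q+1}\big)+O(k^{-L-q-2}). \tag{24}
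$$
For $L=1$, Appendix A proves that
$$
[\![A_{2,r}]\!]=(-1)^r\gamma^2\bar zJ_r\big(\sigma_1\Sigma_{r+1}-\sigma_{r+2}+3\sigma^0_{r+2}\big)+O(k^{-r-3}). \tag{25}
$$

At the root $\lambda_k$, (21) gives $\zeta=\log(A(0)/A(1))+O(k^{-L-r-2})$. With $\bar A=\frac12(A(0)+A(1))$,
$$
\log\frac{A(0)}{A(1)}=-\frac{[\![A]\!]}{\bar A}+O\big(|[\![A]\!]|^3\big),\qquad\frac1{\bar A}=1+\nu\sigma_1+O(k^{-2}).
$$
The second relation follows from (22), since $\beta=-\gamma\sigma_1+O(k^{-2})$ for $L=1$ and $\beta=O(k^{-2})$ otherwise. The cubic error is negligible because $3(L+r)\ge L+r+2$.

Now substitute (23)–(25). The terms in $\sigma_1\Sigma_{r+1}$ cancel, leaving
$$
\zeta=(-1)^r\gamma\Big\{J_r\Sigma_{L+r}+\big((\nu-a)J_r-J_{r+1}\big)\Sigma_{L+r+1}-2\nu J_r\sigma^0_{L+r+1}\Big\}+O(k^{-L-r-2}). \tag{26}
$$
In particular $\zeta=O(k^{-L-r})$. Since $d\Sigma_j/d\lambda=-j\sigma_{j+1}=O(k^{-j-1})$, we may evaluate the right side at $\lambda=i\omega_k$. This costs $O(k^{-2(L+r)-1})$, which is within the remainder.

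At that point $s_m=i(\phi_k+2\pi m)/\tau$. For odd $j$, $\Sigma_j$ is imaginary and $\sigma^0_j=0$. For the even index $p$,
$$
\Sigma_p=(-1)^{p/2}\tau^p\Phi_p(\phi_k),\qquad\sigma^0_p=(-1)^{p/2}\tau^pb_p .
$$
Taking the real part of (26) and dividing by $T_N$ gives (6), with coefficients computed from $T_N$. By (13), replacing $T_N$ by $T$ costs $O(k^{-p}N^{-2})$, which is again within the remainder. This proves Theorem 1. ∎

### 5.4 Analytic velocity fields

Let $F$ be analytic and periodic, and continue the orbit without resetting it, so that $u(t+T_N)=u(t)+1$. The equation $\dot u=F(u)+gE_0(t)$ preserves the real axis. By Gronwall's inequality, its flow maps over times at most $T_N$ are holomorphic on a strip $|\operatorname{Im}u|\le d$, with $d>0$ independent of $N$.

Let $\Psi$ be the flow map from time $0$ to $T_N$. The function $\Psi(u)-u-1$ is bounded on the strip, uniformly in $N$. Because $E_0$ is $\tau$-periodic, it vanishes at the $N$ distinct points $u(j\tau)\in[0,1)$.

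Map the strip conformally onto the unit disc and divide by the Blaschke factors of these zeros. On a fixed neighbourhood of $u=0$, the moduli of these factors are bounded by a common constant smaller than $1$. The maximum principle and Cauchy's estimate give
$$
\frac{Z(0)}{Z(T_N)}=\Psi'(0)=1+O(e^{-cN}). \tag{27}
$$

Next put $f=ZF'(u)$ and $\Delta f(t)=f(t+\tau)-f(t)$. Fix $t\in[0,T_N]$, let $P$ be the flow map from $t$ to $t+\tau$, and set $\mathcal L\varphi=(\varphi\circ P)/P'$. Periodicity of the field gives
$$
\Delta^jf(t)=Z(t)\,\big((\mathcal L-1)^jF'\big)(u(t)).
$$
Both $P-\mathrm{id}$ and $1/P'-1$ are $O(1/N)$ on the strip. Let $1\le\ell\le c_0N$, with $c_0$ small. By Cauchy's estimate, $\mathcal L-1$ has norm at most $C_1\ell/N$ from bounded holomorphic functions on a substrip to those on a strip narrower by $d/(2\ell)$. Hence
$$
|\Delta^jf(t)|\le C\,(C_1\ell/N)^j,\qquad0\le j\le\ell. \tag{28}
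$$

Take $\lambda$ in the disc (17). Set $\vartheta=\mu^N/\Psi'(0)$ and $\mathcal I_j=\int_0^{T_N}(\Delta^jf)\,w\,dt$. A time shift by $T_N$ multiplies the integrand by $\vartheta$. Shifting the integration variable by $\tau$ therefore gives
$$
(1-\mu)\,\mathcal I_j=\mu\,\mathcal I_{j+1}-(\vartheta-1)\int_0^\tau(\Delta^jf)\,w\,dt .
$$
Choose $\ell=\lfloor c_1k\rfloor$, with $c_1\le c_0$ so small that $|\mu/(1-\mu)|\,C_1\ell/N\le\frac12$. For large $k$, iterating this identity $\ell$ times and using (28) gives
$$
\mathcal I_0=(\vartheta-1)\,O(1/k)+O(2^{-\ell}).
$$

Since $W(0)=W(1)$, (8) reads $D=Z(0)(W(0)+\beta)(\vartheta-1)-\mathcal I_0$. At $\lambda_k$ it follows that $\vartheta-1=O(2^{-\ell})$ for large $k$. By (27), $e^\zeta=1+O(e^{-ck})$, and so $\zeta=O(e^{-ck})$. Bounded values of $k$ are covered by enlarging $C$. This proves Theorem 2. ∎

### 5.5 The stability criterion

We now prove Theorem 3. If the network is not mean-field stable, $\chi$ has a root with positive real part. Theorem 1(b), with $k_0$ large enough, then gives instability. If $\Gamma_\pi>0$, instability follows from (6) with $k=\lfloor N/2\rfloor$.

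Suppose that the network is mean-field stable. Fix a large $k$ and let $N\to\infty$. Every limit point of $\lambda_k$ is a nonzero root of $\chi$. By (6), its real part is $\Gamma(2\pi k)^{-p}+O(k^{-p-1})$. Since $\Gamma\ne0$, this forces $\Gamma<0$.

The function $\Phi_p$ is convex on $(0,2\pi)$ and symmetric about $\pi$. Pairing the terms $m$ and $-m$ in its definition gives $\Phi_p(\phi)\ge\phi^{-p}$, by convexity. Hence $\Phi_p(\phi)\ge\Phi_p(\pi)>0$. If $L\ge2$ or $r$ is odd, then $\Lambda=0$ and $\Gamma_\pi$ has the sign of $\Gamma$. This is why the conditions on $\Gamma_\pi$ can then be omitted.

Assume also that $\Gamma_\pi<0$. The number $\Gamma+\Lambda/\Phi_p(\phi)$ lies between the negative constants $\Gamma$ and $\Gamma_\pi/\Phi_p(\pi)$. Thus (6) gives
$$
\operatorname{Re}\lambda_k\le-ck^{-p}+Ck^{-p-1}<0\qquad(k_0<k\le N/2),
$$
once $k_0$ is large. The remaining $2k_0+n$ exponents converge to points of the open left half-plane. The splay state is therefore stable for all large $N$. ∎

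## 6 Conclusions

Under (H), the order $L$ of the pulse and the order $r$ of matching of the velocity field enter the short-wavelength scaling only through their sum. For continuous pulses, finite size changes the profile of the spectrum but, in nondegenerate cases, not the stability of the state. For discontinuous pulses and even $r$, the profile is also shifted by the constant $\Lambda$. This constant is quadratic in $g$ at weak coupling, so a first-order theory misses it. It can nevertheless destabilize a positive fraction of all modes.

Our estimates are not uniform as the pulse width tends to zero, and they do not cover $\delta$-pulses or the widths of order $1/N$ studied in [4]. For analytic fields, Theorem 2 is an upper bound. The sharp rate and the signs of the exponentially small growth rates remain open.

## Appendix A The quadratic term for discontinuous pulses

Let $L=1$. We prove (25).

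For $r=0$ we have $A_{2,0}=0$. The bracket in (25) vanishes too, because
$$
\sigma_1=\frac\tau2\coth\frac{\lambda\tau}2,\qquad\sigma_2=\frac{\tau^2}{4\sinh^2(\lambda\tau/2)},\qquad\sigma^0_2=-\frac{\tau^2}{12}.
$$

Let $r\ge1$, so that $W(0)=W(1)=1/\bar z$. A term (20) of weight $r$ with at least two differentiated factors contains only derivatives of order less than $r$, and so has no jump. Write $\simeq$ for equality modulo terms with at least two differentiated factors or of degree at least three. The recursions preserve the discarded class.

For $q\ge1$ we have $\partial_u(W^mz_q)\simeq W^{m-1}z_{q+1}$. Induction in (15) and (19) then gives
$$
\rho_q\simeq(-1)^qz_q\Big(\frac{\varepsilon_q}W+\frac{R_q}{W^2}\Big),\qquad Y_q\simeq(-1)^qz_q\Big(w_q+\frac{H_q}W\Big).
$$
Here $R_q$ is $\tau$-periodic, $H_q(t+\tau)=\mu H_q(t)$, $R_1=H_1=0$, and
$$
\dot R_{q+1}=R_q+\varepsilon\varepsilon_q,\qquad\langle R_{q+1}\rangle=-\langle\varepsilon\varepsilon_{q+1}\rangle,\qquad\dot H_{q+1}=H_q+\varepsilon w_q .
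$$
With $\psi(t)=\int_0^t\varepsilon$, the solutions are
$$
R_q=\psi\varepsilon_{q-1}-I_0^{q-1}(\psi\varepsilon),\qquad H_q=\psi w_{q-1}-I^{q-1}(\psi w).
$$
To check this, differentiate and use $\langle\psi\varepsilon\rangle=0$ and $\langle\psi\varepsilon_q\rangle=-\langle\varepsilon\varepsilon_{q+1}\rangle$. Since $\psi(0)=0$, (22) yields
$$
[\![A_{2,r}]\!]=(-1)^r\bar zJ_r\Big(\beta\varepsilon_r-I_0^{r-1}(\psi\varepsilon)+I^{r-1}(\psi w)\Big)(0). \tag{29}
$$

By (10) and (11), $\psi=\gamma\psi_0+O(N^{-3})$, where $\psi_0$ is the periodic function equal to $t(\tau-t)/2$ on $[0,\tau]$. We need two identities:
$$
\psi_0S_1^0=-3S_3^0,\qquad\psi_0S_1=\sigma_1S_2-S_3. \tag{30}
$$
The first holds because $\psi_0S^0_1$ is periodic and $C^1$, has zero mean, and has second derivative $-3S_1^0$.

For the second, $\psi_0S_1$ is continuous, with derivative $S^0_1S_1$. At $t=0$ this derivative jumps by $\tau\sigma_1$, while $S_1$ jumps by $\tau$. Hence $S^0_1S_1-\sigma_1S_1$ is continuous. Its derivative is $-S_1$, so it equals $-S_2$. Applying $I$ proves the identity.

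Finally insert
$$
\varepsilon=\gamma S^0_1+O(N^{-2}),\qquad w=\gamma S_1+O(k^{-2}),\qquad\beta=-\gamma\sigma_1+O(k^{-2})
$$
into (29). By (30), the last factor of (29) equals
$$
\gamma^2\big(-\sigma_1\sigma^0_{r+1}+3\sigma^0_{r+2}+\sigma_1\sigma_{r+1}-\sigma_{r+2}\big)+O(k^{-r-3}).
$$
This is (25). ∎

## Appendix B Proof of Proposition 4

### B.1 Broad α-pulses

Since $g[\![F]\!]<0$, we have $\Gamma\neq0$ with $r=0$. By Theorem 3, it suffices to prove mean-field stability for small $\alpha$.

The function $y=gz/T$ does not depend on $\alpha$. Its derivative $\dot y=-gF'(U)z/T$ is nonnegative and not identically zero. Suppose that, along a sequence $\alpha\to0$, there are roots $\lambda\ne0$ of $\chi$ with $\operatorname{Re}\lambda\ge0$. After passing to a subsequence, one of two cases holds.

*Case $|\lambda|\le\pi/T$.* The equation $\chi=0$ reads
$$
(1+\lambda/\alpha)^2=\frac\lambda{e^{\lambda T}-1}\int_0^Tye^{\lambda t}dt .
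$$
The right side is bounded, so $\lambda=O(\alpha)$. The right side therefore tends to $G$. By (12), both square roots of $G$ have real part less than $1$. This contradicts $\operatorname{Re}(1+\lambda/\alpha)\ge1$.

*Case $|\lambda|>\pi/T$.* Integration by parts turns $\chi=0$ into
$$
\big((1+\lambda/\alpha)^2-y(0)\big)(1-e^{-\lambda T})=m(\lambda):=\int_0^T\dot y(t)\big(1-e^{\lambda(t-T)}\big)dt .
$$
The function $m$ is bounded and Lipschitz on the closed right half-plane. Hence $1-e^{-\lambda T}=O(\alpha^2)$, and $\lambda=i\omega+O(\alpha^2)$ for some nonzero $\omega\in(2\pi/T)\mathbb Z$. It follows that
$$
\operatorname{Re}(1-e^{-\lambda T})=-\frac{\alpha^2}{\omega^2}\left(\int_0^T\dot y(t)(1-\cos\omega t)\,dt+O(\alpha)\right).
$$
The integral is positive for each such $\omega$. By the Riemann–Lebesgue lemma it tends to $y(T)-y(0)>0$ as $|\omega|\to\infty$, so it has a positive lower bound. The right side is therefore negative for small $\alpha$, which contradicts $|e^{-\lambda T}|\le1$. ∎

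### B.2 Exponential pulses

For the data in part (b), $\int_0^1(1+e^{-u})^{-1}du=g$. Hence
$$
T=g,\qquad V=1+e^{-u},\qquad z(t)=1-\tfrac12e^{-t},\qquad1-e^{-T}=\theta .
$$
Take $B=-2$; another realization of the same pulse only adds roots in the left half-plane. Equation (3) gives
$$
(\lambda-1)\chi(\lambda)=\lambda e^{\lambda T}f_1(\lambda),\qquad f_s(\lambda):=\lambda-\theta-s\lambda e^{-\lambda T}.
$$
On the imaginary axis $|\lambda-\theta|>|\lambda|$, so $f_1$ has no roots there.

For $0<s<1$, Rouché's theorem on large half-discs shows that $f_s$ has exactly one root in the open right half-plane. By Hurwitz's theorem, $f_1$ has at most one, counted with multiplicity. That root is $\lambda=1$, and it is accounted for by the factor $\lambda-1$. Thus the network is mean-field stable.

Now apply Theorem 1 with $r=0$, $L=1$ and $K=a=2$. Here
$$
J_0=\theta/2,\qquad J_1=-\theta/2,\qquad\nu=1+\theta/2,\qquad\kappa=-2g .
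$$
Since $b_2=\frac1{12}$ and $\Phi_2(\phi)=\frac14\cot^2\frac\phi2+\frac16$, formula (6) becomes
$$
\operatorname{Re}\lambda_k=\frac{g\theta}{N^2}\left(\frac16-\frac\theta8\cot^2\frac{\phi_k}2\right)+O(k^{-3}).
$$
The error is $o(N^{-2})$ uniformly when $k/N$ is bounded away from zero. The main term is positive exactly when $\cot^2(\phi_k/2)<4/(3\theta)$. These angles occupy the fraction $\frac2\pi\arctan\sqrt{4/(3\theta)}$ of $(0,\pi]$, which proves part (b). ∎
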